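\documentclass{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{{\mathbf{x}}}
\newcommand{\y}{{\mathbf{y}}}
\newcommand{\X}{{\mathbf{X}}}
\newcommand{\Y}{{\mathbf{Y}}}
\newcommand{\hatX}{{\mathbf{\hat X}}}
\newcommand{\E}{\mathbb{E}}

\title{A random-threshold proof of the coding theorem for the\\
rate--distortion--perception function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \textit{rate--distortion--perception function} \citep[RDPF;][]{blau2019} is the smallest rate at which stochastic, variable-length codes can meet given targets for distortion and realism \citep{theis2021}. The proof of this fact rests on the strong functional representation lemma, which in turn is proved with Poisson processes or with a recursively defined rejection sampler. We give a self-contained proof, for general sources and arbitrary constraints, which needs neither. The encoder draws one random threshold and sends the index of the first codeword whose likelihood ratio exceeds it. The analysis uses the geometric distribution and Jensen's inequality.
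\end{abstract}

\section{Introduction}

A lossy compressor should use few bits, stay close to its input, and produce outputs which look like real data. \citet{blau2019} combined these three goals in the \textit{rate--distortion--perception function} (RDPF). \citet[Theorem~3]{theis2021} showed that the RDPF is the optimal rate of variable-length codes with shared randomness, and that this remains true when distortion and realism are replaced by any constraints on the joint distribution of a data point and its reconstruction.

The difficulty in their theorem lies in achievability. The constraints need not be continuous, so it is not enough to approximate a good joint distribution. The code has to reproduce it exactly. For this step, \citet{theis2021} cite the strong functional representation lemma of \citet{li2018}, which is proved by rescaling a marked Poisson process. \citet{yehudayoff2026} gives a short account of the Poisson argument for finite alphabets, and \citet{li2026} and \citet{flamich2026} sharpen the lemma. An alternative is greedy rejection sampling \citep{harsha2010,flamich2023}, which updates its acceptance rule after every rejection. \citet{hill2026} obtain a simple code from ordinary rejection sampling, but it requires a bounded likelihood ratio, which already fails for correlated Gaussians.

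We show that for the coding theorem it suffices to wait until an i.i.d.\ codebook first hits a single, randomly chosen superlevel set of the likelihood ratio. The threshold defining the set is drawn with density equal to the probability of the set. This density then cancels from both the distribution of the selected codeword and its expected index, so that one observation yields exactness and controls the rate.

Decomposing a distribution into superlevel sets is the idea behind slice sampling \citep{neal2003} and layered quantization \citep{hegazy2022}. Two earlier codes come closest to ours. \citet{ling2024} reject samples until they land in a random superlevel set; they treat additive noise, where the level is independent of the input and known to the decoder. \citet{sriramu2024} first generate a quantized log-likelihood ratio with an auxiliary code and then run rejection sampling conditioned on its value. Our threshold depends on the input but is neither quantized nor communicated. Its density is the \textit{width function} studied by \citet{goc2024}.

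Section~\ref{sec:preliminaries} recalls the setting, Section~\ref{sec:achievability} contains the whole proof, and Section~\ref{sec:discussion} compares it with the earlier ones.

\section{Preliminaries}
\label{sec:preliminaries}

We use the definitions of \citet{theis2021}. The source $\X \sim P_\X$ takes values in a measurable space $\mathcal{X}$, and $\X^N = (\X_1, \dots, \X_N)$ consists of independent copies of $\X$. All maps are measurable and all logarithms are binary. If $P_{\X,\hatX}$ has a density $r$ with respect to $P_\X \otimes P_\hatX$, the mutual information is $I[\X, \hatX] = \E[\log r(\X, \hatX)]$. Otherwise it is infinite.

\begin{definition}
Let $D_i$ be any real-valued functions of a joint distribution, and let $\theta_i$ be real numbers. We call $P_{\X,\hatX}$ \textit{feasible} if $D_i[P_{\X,\hatX}] \le \theta_i$ for all $i$. The \textit{information rate function} (IRF) is
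\begin{align}
    R(\bm{\theta}) = \inf_{P_{\hatX \mid \X}} \big\{ I[\X, \hatX] : P_{\X,\hatX} \text{ is feasible} \big\},
\end{align}
where $\inf \emptyset = \infty$.
\end{definition}

Constraining an expected distortion $\E[d(\X, \hatX)]$ and a divergence $D[P_\X, P_\hatX]$ gives the RDPF.

\begin{definition}
A \textit{(stochastic) code} of length $N$ consists of an encoder $f_N$ and a decoder $g_N$ which share a random variable $U$ independent of $\X^N$. Its message and reconstruction are
\begin{align}
    K_N = f_N(\X^N, U) \in \mathbb{N}_0
    \quad\text{and}\quad
    \hatX^N = g_N(K_N, U) \in \mathcal{X}^N.
\end{align}
The code is \textit{feasible} if $P_{\X_n, \hatX_n}$ is feasible for every $n \le N$. A code of length $1$ is called \textit{one-shot}.
\end{definition}

The randomness our codes need is a uniform random number and an i.i.d.\ codebook. If $\mathcal{X}$ is $\mathbb{R}^M$ or any other standard Borel space, both can be generated from one uniform $U \in (0,1)$, in line with the convention of \citet{theis2021} that $U$ is real. On other spaces we let $U$ be the collection of these variables itself; their construction draws the same codebook and needs the same reading. Nothing else below depends on the space.

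\begin{definition}
A rate $R$ is \textit{achievable} if there are feasible codes of all lengths $N$ with
\begin{align}
    \lim_{N \to \infty} H[K_N \mid U] / N \le R.
\end{align}
\end{definition}

\section{Achievability of the IRF with a random threshold}
\label{sec:achievability}

We begin with a one-shot code which reproduces a given joint distribution exactly.

\begin{theorem}
\label{th:oneshot}
Let $P_{\X,\hatX}$ have mutual information $I < \infty$. There is a one-shot code whose input and reconstruction have joint distribution $P_{\X,\hatX}$ and whose message $K$ satisfies, for all $0 < \varepsilon \le 1$,
\begin{align}
    H[K] \le (1 + \varepsilon)^2 (I + 1) + (2 + \varepsilon) \log(1/\varepsilon) + 1.
    \label{eq:oneshot}
\end{align}
\end{theorem}

\begin{proof}
Write $Q = P_\hatX$, let $r$ be a finite density of $P_{\X,\hatX}$ with respect to $P_\X \otimes Q$, and put
\begin{align}
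    A_{\x,t} = \{ \y : r(\x, \y) > t \}.
\end{align}
By Tonelli's theorem, $\int_0^\infty Q(A_{\x,t}) \, dt = \int r(\x, \y) \, dQ(\y)$, which equals $1$ for $P_\X$-almost all $\x$. Setting $r(\x, \cdot) = 1$ at the remaining $\x$ makes $t \mapsto Q(A_{\x,t})$ a probability density on $(0,\infty)$ for every $\x$.

\medskip\noindent\textit{The code.}
On input $\x$, the encoder draws a threshold $T$ from this density, by applying its quantile function to a uniform random number. It then scans an independent shared codebook of i.i.d.\ samples $\Y_1, \Y_2, \ldots \sim Q$ and sends
\begin{align}
    K = \min \{ k \ge 1 : r(\x, \Y_k) > T \}
\end{align}
(or $K = 1$ if there is no such $k$). The decoder outputs $\Y_K$.

By the choice of $T$, we have $Q(A_{\X,T}) > 0$ almost surely. Given $\X = \x$ and $T = t$, the encoder waits for the first success in independent trials with success probability $Q(A_{\x,t})$. So it finds one almost surely, and for every measurable set $B$,
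\begin{align}
    \Pr[\Y_K \in B \mid \x, t] = \frac{Q(B \cap A_{\x,t})}{Q(A_{\x,t})}
    \quad\text{and}\quad
    \E[K \mid \x, t] = \frac{1}{Q(A_{\x,t})}.
    \label{eq:geometric}
\end{align}
Both denominators are the conditional density of $T$, so they cancel when we average over $T$.

\medskip\noindent\textit{Exactness.}
Averaging the first identity and using Tonelli's theorem again gives
\begin{align}
    \Pr[\Y_K \in B \mid \x] = \int_0^\infty Q(B \cap A_{\x,t}) \, dt = \int_B r(\x, \y) \, dQ(\y).
\end{align}
Hence $(\X, \Y_K) \sim P_{\X,\hatX}$.

\medskip\noindent\textit{Rate.}
Let $a = 1 + \varepsilon$, $p(k) = \Pr[K = k]$ and $L = r(\X, \Y_K)$. Almost surely $L > T$, and exactness gives $\E[\log L] = I$. We have
\begin{align}
    \E\left[ \frac{1 + L}{L} \right]
        &= 1 + (P_\X \otimes Q)(r > 0) \le 2, \label{eq:m1} \\
    \E\left[ \frac{K}{(1 + L)^a} \right]
        &\le \E\left[ \frac{K}{(1 + T)^a} \right]
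        \le \int_0^\infty \frac{dt}{(1 + t)^a} = \frac{1}{\varepsilon}, \label{eq:m2} \\
    \E\left[ \frac{1}{p(K) K^a} \right]
        &\le \sum_{k \ge 1} \frac{1}{k^a} \le 1 + \frac{1}{\varepsilon} \le \frac{2}{\varepsilon}, \label{eq:m3}
\end{align}
where the first line uses exactness and the second averages the second identity of Equation~\ref{eq:geometric}. Jensen's inequality, $\E[\log Z] \le \log \E[Z]$, turns these three bounds into
\begin{align}
    \E[\log(1 + L)] &\le I + 1, \\
    \E[\log K] &\le a \, \E[\log(1 + L)] + \log(1/\varepsilon), \\
    H[K] &\le a \, \E[\log K] + \log(2/\varepsilon).
\end{align}
The right-hand sides are finite, the first by assumption and the others by the preceding line. Substituting each line into the next gives Equation~\ref{eq:oneshot}.
\end{proof}

The lower bound is the usual converse argument, also used by \citet{theis2021}. We apply it directly to a block.

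\begin{theorem}
\label{th:lower}
Every feasible code of length $N$ satisfies $H[K_N \mid U] \ge N R(\bm{\theta})$.
\end{theorem}

\begin{proof}
Let $W = (K_N, U)$. Then
\begin{align}
    H[K_N \mid U]
    &\ge I[\X^N, K_N \mid U] = I[\X^N, W] \\
    &= \sum_{n = 1}^N I[\X_n, (W, \X^{n-1})]
    \ge \sum_{n = 1}^N I[\X_n, \hatX_n]
    \ge N R(\bm{\theta}).
\end{align}
The two equalities combine the chain rule with the independence of $U, \X_1, \dots, \X_N$. The last two inequalities hold because $\hatX_n$ is a function of $W$ and $P_{\X_n, \hatX_n}$ is feasible.
\end{proof}

Together, the two bounds give the coding theorem for the IRF, and with it for the RDPF.

\begin{theorem}[\citealp{theis2021}]
\label{th:coding}
For every source and every family of constraints $D_i[P_{\X,\hatX}] \le \theta_i$, a finite rate $R$ is achievable exactly when $R \ge R(\bm{\theta})$.
\end{theorem}

\begin{proof}
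By Theorem~\ref{th:lower}, every achievable rate is at least $R(\bm{\theta})$. Conversely, let $R(\bm{\theta}) \le R < \infty$. For each $N$, choose a feasible $P_{\X,\hatX}$ with $I[\X, \hatX] \le R(\bm{\theta}) + 1/N$. Its $N$-fold product has mutual information at most $N R(\bm{\theta}) + 1$. Apply Theorem~\ref{th:oneshot} to this product with $\varepsilon = 1/N$. In the resulting code of length $N$, every pair $(\X_n, \hatX_n)$ has distribution $P_{\X,\hatX}$, so the code is feasible. By Theorem~\ref{th:lower} and $H[K_N \mid U] \le H[K_N]$,
\begin{align}
    R(\bm{\theta})
    \le \frac{H[K_N \mid U]}{N}
    \le \Big(1 + \frac{1}{N}\Big)^2 \Big( R(\bm{\theta}) + \frac{2}{N} \Big) + \frac{3 \log N + 1}{N}.
\end{align}
Thus $H[K_N \mid U]/N$ converges to $R(\bm{\theta}) \le R$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We proved the coding theorem of \citet{theis2021} without appealing to any result on channel simulation. As in the original, the constraints are arbitrary and hold exactly for each data point at every block length, and the likelihood ratio may be unbounded.

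The steps based on Equations~\ref{eq:m1} and~\ref{eq:m3} are standard, and the Poisson and greedy proofs contain versions of both \citep{li2018,flamich2023}. The simplification is in the rest, namely in constructing the index, showing that the output is exact, and bounding $\E[\log K]$. The Poisson proof obtains exactness from the mapping theorem for marked Poisson processes. It then bounds the index using the conditional law of the process given the selected point \citep{li2018,yehudayoff2026}. The variant of \citet{flamich2026} bounds the entropy through Campbell's formula and a comparison of functional information with mutual information. The greedy proof defines levels and survival probabilities by a coupled recursion, verifies the recursion by induction, shows that the sampler terminates, and estimates the survival probability at the stopping time \citep{flamich2023}. Here, all of this is replaced by Equation~\ref{eq:geometric}, the law of the first success in independent trials, and one integration of each of its two identities.

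The earlier constructions do give a better one-shot bound. Taking $\varepsilon = 1/(I + 1)$ in Theorem~\ref{th:oneshot} yields
\begin{align}
    H[K] \le I + 2 \log(I + 1) + 6.
\end{align}
The bound of \citet{li2018}, which underlies the intermediate Theorem~1 of \citet{theis2021}, is $I + \log(I + 1) + 4$, and we do not recover it. The difference is $O(\log N)$ bits for a block of $N$ data points and has no effect on the coding theorem.

\end{document}
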